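# The Simulation Cost of Policy Gradient with Tree Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftTreeMax is a policy that averages leaf scores over a search tree of depth $d$. With exact expansion, its gradient variance decays like $\lambda^{2d}$, where $\lambda$ is the mixing rate of the expansion policy. We determine how many simulator calls are needed to keep this rate when the tree is sampled or pruned. In general, the answer is $\lambda^{-2d}$ up to a factor of order $d$, so the variance reduction is paid for in full. Unbiased estimators pay this price even when the expansion chain is reversible. Biased estimators can exploit reversibility: at relative accuracy $\epsilon$, the optimal number of calls drops to $\exp\big((c+o(1))\sqrt{2d\log(1/\epsilon)}\big)$. We find the constant $c$ exactly. For tabular leaves it is $2\operatorname{arccosh}(1/\lambda)$, and a beam-pruning rule attains it. For network leaves it is an elliptic integral, attained by extrapolating rollouts that never reach depth $d$. Our lower bounds hold against all adaptive algorithms.

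## 1 Introduction

Policy Gradient (PG) methods (Sutton et al., 1999) suffer from noisy gradients. Dalal et al. (2025) proposed to reduce this noise by placing a search tree inside the policy. Their SoftTreeMax policy scores an action by the expected outcome of a depth-$d$ expansion under a behavior policy $\pi_b$. Their main bound has the gradient variance decay like $|\lambda_2(P^{\pi_b})|^{2(d-1)}$.

This analysis assumes that all expectations over the tree are exact. An exact tree has exponential size, and their implementation prunes it to a fixed width. They leave the finite-sample variance, and a sample-based theory in general, as open problems.

The difficulty is that the variance is small because the gradient itself is small. The gradient is a difference of two averages that nearly cancel, and the sampling errors in those averages do not cancel. This leads to two questions: (i) Can a better sampling or pruning rule keep the variance decay at low cost? (ii) Which rule is optimal?

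We answer both. Let $k=d-1$ and $L=\log(1/\epsilon)$. The table gives the number of simulator calls needed to bring the error down to $\epsilon\lambda^k$, which is an $\epsilon$ fraction of the scale of the exact gradient. The bottom row is asymptotic, in the ranges stated in Section 4.

| Expansion chain | Tabular leaves | Network leaves |
|---|---|---|
| General | $\epsilon^{-2}\lambda^{-2k}$, up to $O(d)$ | $\epsilon^{-2}\lambda^{-2k}$, up to $O(d)$ |
| Reversible | $\exp\big((c_{\rm tab}+o(1))\sqrt{2kL}\big)$ | $\exp\big((c_{\rm net}+o(1))\sqrt{2kL}\big)$ |

The constants are
$$
c_{\rm tab}=2\operatorname{arccosh}\frac1\lambda,\qquad
c_{\rm net}=\int_0^{\pi/2}\sqrt{\frac{1-\lambda^4}{1-(1-\lambda^4)\sin^2t}}\,dt. \tag{1}
$$

Our contributions are as follows. (i) We prove that **in general, no algorithm improves on plain rollouts** by more than a factor $O(d)$, even for a policy with one parameter. (ii) We prove that **bias is necessary** to gain from reversibility. (iii) We give an **optimal pruning rule** for reversible tabular problems. (iv) We give an **optimal extrapolation rule** for reversible problems with network leaves.

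## 2 Preliminaries

Consider a finite Markov Decision Process (MDP) with $S$ states, $A$ actions, transitions $P$, rewards $r$ and discount $\gamma$. Let $M=P^{\pi_b}$ be the transition matrix of the behavior policy, and let $J=\mathbf 1\mathbf 1^\top/S$. Unmarked norms are Euclidean for vectors and spectral for matrices. A vector is $w$-sparse if it has at most $w$ nonzero entries. The map $H_w$ keeps $w$ entries of largest modulus and sets the others to zero. Throughout, $\lambda\in(0,1)$, $k=d-1\ge1$ and $\alpha=\operatorname{arccosh}(1/\lambda)$.

### 2.1 The SoftTreeMax Gradient

Given a leaf function $W_\theta$, the cumulative SoftTreeMax policy is
$$
\pi_{d,\theta}(a|s)\propto\exp\Big(\beta\,\mathbb E^{\pi_b}\Big[\sum_{t=0}^{d-1}\gamma^{t-d}r_t+W_\theta(s_d)\,\Big|\,s_0=s,\ a_0=a\Big]\Big).
$$
Let $\Phi$ be the matrix whose rows are the features $\phi(x)=\nabla_\theta W_\theta(x)$. Fix a root $s$ and write $p_a=P(\cdot|s,a)$. Differentiating, as in Lemma 4.3 of Dalal et al. (2025), gives
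$$
\nabla_\theta\log\pi_{d,\theta}(a|s)=\beta\sum_{a'}\pi_{d,\theta}(a'|s)\,g_{a,a'},\qquad
g_{a,a'}=\Phi^\top(M^\top)^k(p_a-p_{a'}). \tag{2}
$$
We fix two actions, write $u=p_a-p_{a'}$, and call $g=g_{a,a'}$ their *contrast*.

**Definition 2.1 (Regular instance).** An instance is *regular* if $M$ is doubly stochastic and, for all states $x$ and root actions $a$,
$$
\|M-J\|\le\lambda,\qquad \|\phi(x)\|\le1,\qquad \|p_a\|\,\|\Phi\|\le2.
$$
It is *tabular* if $\Phi=I$, in which case the last two conditions hold automatically. It is *reversible* if $M$ is symmetric, in which case $\|M-J\|=|\lambda_2(M)|$.

On regular instances $\|g\|\le4\lambda^k$. Hence the exact gradient has the advertised variance decay, with a constant independent of $S$. For general chains, an eigenvalue bound alone would not ensure this. An $n$-bit shift register with uniform input has $\lambda_2=0$, yet its tabular contrast is nonzero for all $d\le n$.

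## 3 Sampled SoftTreeMax: Pruning and Extrapolation

**Estimators.** An estimator knows everything about the instance except $P$. A *call* submits any state-action pair and returns an independent sample of the next state. Calls may be adaptive, and computation is free. This model covers sampling, pruning, and fitting a forward model to simulated transitions.

We call an estimator *accurate* if
$$
\mathbb E\|\hat g-g\|^2\le\epsilon^2\lambda^{2k}. \tag{3}
$$
Substituting accurate contrasts into (2) gives a second moment of at most $(4+\epsilon)^2\beta^2\lambda^{2k}$ and a bias of at most $\epsilon\beta\lambda^k$. A requirement on variance alone would be met by $\hat g=0$.

Let $N_{\rm net}$ be the least $N$ such that some estimator with at most $N$ calls is accurate on all regular instances, of every size. Let $N_{\rm tab}$ be the same quantity for regular tabular instances. A superscript "rev" restricts to reversible instances.

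**Beam pruning.** This estimator is for tabular leaves. It has a width $B$ and a sample size $n$. Let $y_0$ be the difference of the empirical distributions of $n$ draws from $p_a$ and $n$ draws from $p_{a'}$. Then iterate
$$
v_j=H_B(y_j),\qquad y_{j+1}=\sum_x v_j(x)\,\hat M_j(x,\cdot),
$$
where $\hat M_j(x,\cdot)$ is the empirical distribution of $n$ fresh successors of $x$ under $\pi_b$. The output is $v_k$. If $S\le2Bk^2/\lambda^2$, we skip the pruning and set $v_j=y_j$. In either case, the number of calls is $O(k^3Bn/\lambda^2)$.

The subtrees of the two actions carry opposite signs, and nodes holding the same state are merged before pruning. The rule of Dalal et al. (2025) instead keeps the branches that look most rewarding.

**Extrapolation.** This estimator accepts any leaves. It has coefficients $c_0,\dots,c_m$. Draw two rollouts of $M$, starting at $x_0\sim p_a$ and $x'_0\sim p_{a'}$, and form
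$$
\lambda^k\sum_{i=0}^m c_i\big(\phi(x_i)-\phi(x'_i)\big). \tag{4}
$$
The output is an average of independent copies of (4). Plain rollouts are the special case in which $c_k=\lambda^{-k}$ and all other coefficients vanish.

## 4 Theoretical Analysis

We start with two lemmas that turn a small matrix into a family of hard MDPs. We then apply them to general and to reversible expansion. Complete proofs are in Appendix A.

The first lemma hides the states on which the gradient is supported.

**Lemma 4.1 (Hidden support).** *Let $T$ be a nonnegative matrix indexed by $\{0,\dots,k\}$ with $\|T\|\le\lambda$. Let $n_0,\dots,n_k$ be positive integers such that the vector $h_j=\sqrt{n_j}$ satisfies $Th\le h$ and $T^\top h\le h$ entrywise. If $N\ge N_{\rm tab}$, then*
$$
\sum_{j:\,n_j\ge4N}(T^k)_{0j}^2\le2n_0\epsilon^2\lambda^{2k}.
$$
*If $T$ is symmetric, it suffices that $N\ge N_{\rm tab}^{\rm rev}$.*

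The second lemma hides the sign of a scalar gradient.

**Lemma 4.2 (Hidden sign).** *Let $T$ be a real square matrix with $\|T\|\le\lambda$, and let $\|v\|=1$ and $\|w\|\le1$. Set $m_j=w^\top T^jv$ and $m_*=\sup_{j\ge0}|m_j|$, and assume $m_k\ne0$.*

*For every $N\ge1$, there are two priors on regular one-parameter instances under which $g=g_0$ and $g=-g_0$, respectively, with $|g_0|\ge|m_k|/5$. Every estimator with $N$ calls satisfies*
$$
(\mathbb E_+\hat g-\mathbb E_-\hat g)^2\le6Nm_*^2\,\big(\mathbb E_+\hat g^2+\mathbb E_-\hat g^2\big). \tag{5}
$$
*The instances are reversible if $T$ is symmetric. In particular, if $|m_k|\ge15\epsilon\lambda^k$, then accuracy requires $N\ge1/(12m_*^2)$.*

*Proof outline.* The hidden state is Gaussian and evolves linearly through $T$. The root action shifts it along $\pm v$. By linearity, a node $j$ generations later reveals the shift only through a signal of size $m_j$ in fresh unit noise. This holds however the node was selected. We then pass to a finite MDP without increasing $\lambda$. ∎

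The moments of any finitely supported signed measure $\nu=\sum_i\nu_i\delta_{x_i}$ on $[-\lambda,\lambda]$ with total variation $0<|\nu|\le1$ arise from a symmetric $T$. Indeed,
$$
T=\operatorname{diag}(x_i),\quad v_i=\sqrt{|\nu_i|/|\nu|},\quad w_i=\operatorname{sign}(\nu_i)\sqrt{|\nu_i||\nu|}
\quad\text{give}\quad m_j=\int x^j\,d\nu. \tag{6}
$$

### 4.1 Cost of General Expansion and of Unbiased Estimation

**Theorem 4.3 (Plain rollouts are nearly optimal).** *If $\epsilon\le\min\{1/15,\sqrt{1-\lambda^2}/2\}$, then*
$$
\frac{1}{16\,\epsilon^2\lambda^{2k}}\le N_{\rm tab}\le N_{\rm net}\le\frac{6d}{\epsilon^2\lambda^{2k}}.
$$
*Even for one-parameter instances, $\epsilon^{-2}\lambda^{-2k}/2700$ calls are necessary.*

Depth lowers the variance bound by the factor $\lambda^{-2k}$ and raises the cost by the same factor. Enlarging the batch gives the same exchange rate. A mixing assumption alone therefore cannot guarantee a gain per simulator call.

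**Theorem 4.4 (Bias is necessary).** *Suppose an estimator makes at most $N\ge1$ calls and is unbiased on all regular reversible one-parameter instances. Then its variance is at least $1/(100N)$ on one of them, for every $d\ge2$ and every $\lambda$.*

In the worst case, no part of the variance decay survives unbiased sampling. This includes random pruning corrected by importance weights.

### 4.2 Cost of Reversible Expansion with Tabular Leaves

From here on, asymptotic statements are for fixed $\lambda$, with
$$
L=\log(1/\epsilon)\to\infty,\qquad L/k\to0. \tag{7}
$$

Pruning works when the exact weights are concentrated on few states. We measure this concentration by an $\ell_q$ norm with $q<2$.

**Lemma 4.5 (Growth in $\ell_q$).** *Let $K$ be symmetric and nonnegative, with row sums at most $1$ and $\|K\|\le c\lambda$ for some $c\ge1$. For $\eta\in(0,1)$, $q=2/(1+\eta)$ and $j\ge1$,*
$$
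\|K^j\|_{q\to q}\le e\sqrt j\,\big(c\lambda\cosh\eta\alpha\big)^j.
$$

Interpolating between $\ell_1$ and $\ell_2$ would lose a factor $1+\Theta(\eta)$ per step. Symmetry reduces the loss to $1+O(\eta^2)$, and this is the source of the square root in the exponent.

**Lemma 4.6 (Error of beam pruning).** *Let $B=(k^2+1)w$ for an integer $w\ge1$, and let $n\ge k/\lambda^2$. There is an absolute constant $C\ge1$ such that, on every regular reversible tabular instance and for every $\eta\in(0,1)$,*
$$
\big(\mathbb E\|v_k-g\|^2\big)^{1/2}\le Ck^{3/2}\lambda^{k-1}\Big(w^{-\eta/2}(\cosh\eta\alpha)^k+n^{-1/2}\Big).
$$

**Theorem 4.7 (Beam pruning is optimal).** *Under (7),*
$$
\log N_{\rm tab}^{\rm rev}\ge(c_{\rm tab}-o(1))\sqrt{2kL}.
$$
*If also $L/\log k\to\infty$, then beam pruning is accurate with $\exp\big((c_{\rm tab}+o(1))\sqrt{2kL}\big)$ calls.*

*Proof outline.* The upper bound optimizes $\eta$ in Lemma 4.6. For the lower bound, we apply Lemma 4.1 to layers whose sizes grow by almost $e^{2\alpha}$ per step. After normalization, the contrast spreads across the layers like a simple random walk. An $\epsilon$ fraction of its norm therefore reaches layer $\sqrt{2kL}$, to first order. ∎

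**Interpretation.** For $\lambda=2\sqrt{A-1}/A$ with $A\ge3$, we have $c_{\rm tab}=\log(A-1)$. The optimal cost is then, to leading order in the exponent, the size of an $A$-regular tree of depth $\sqrt{2kL}$.

### 4.3 Cost of Reversible Expansion with Network Leaves

A network can respond to weights spread over arbitrarily many states, so the concentration argument no longer applies. The bias of (4) is small when $\sum_i c_iz^i$ is close to $(z/\lambda)^k$ on $[-\lambda,\lambda]$. Its variance is small when this polynomial is small on the unit disk. The best trade-off between these two requirements turns out to be optimal among all estimators.

**Theorem 4.8 (Extrapolation is optimal).** *Under (7),*
$$
\log N_{\rm net}^{\rm rev}=(c_{\rm net}+o(1))\sqrt{2kL}.
$$
*The upper bound is attained by (4) with rollouts of length $O(\sqrt{kL})$. The lower bound holds already for one parameter.*

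*Proof outline.* We map the unit disk conformally onto an ellipse, taking $[-\lambda,\lambda]$ to its focal segment. In the new variable, the Chebyshev coefficients of $(z/\lambda)^k$ have a Gaussian profile. Truncating the series gives the estimator. The frequencies just beyond a slightly earlier cutoff give a signed measure whose $k$-th moment exceeds $15\epsilon\lambda^k$, while all its moments are tiny. Lemma 4.2 then gives the matching bound. ∎

**Fixed accuracy.** The limits hold along every sequence satisfying (7). Hence each $o(1)$ is uniformly small for $L_0\le L\le k/L_0$, once $L_0$ is large. Since $N_{\rm tab}^{\rm rev}\le N_{\rm net}^{\rm rev}$, both are $\exp(\Theta(\sqrt d))$ for every sufficiently small fixed $\epsilon$.

**Tables versus networks.** The two constants differ. At $\lambda=0.9$, they are approximately $0.934$ and $1.021$. To compare them for slowly mixing chains, let $\mathcal R=\lambda^{-2k}$ be the variance reduction factor. As $\lambda\to1$, the leading exponents become
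$$
2\sqrt2\,\sqrt{\log\mathcal R\,\log(1/\epsilon)}\quad\text{for tables},\qquad
\pi\sqrt{\log\mathcal R\,\log(1/\epsilon)}\quad\text{for networks}.
$$

## 5 Related Work

The policy, its exact-expectation analysis and the finite-sample question are due to Dalal et al. (2025). Planning with a cost independent of $S$ goes back to Kearns et al. (2002); see also Grill et al. (2016). That literature estimates optimal values to a given additive error. Here the target shrinks with depth.

**Matrix Powers.** The monomial $x^k$ has approximations of degree $O(\sqrt{kL})$ (Newman and Rivlin, 1976; Sachdeva and Vishnoi, 2014). Apers et al. (2023) combine these with path sampling. Their method already gives an $\exp(O(\sqrt{kL}))$ upper bound in our reversible setting, and we do not claim that order as new.

The closest lower bound we know is by Montanaro and Shao (2024), for entries of functions of sparse Hermitian matrices. It is exponential in the approximate degree, and its exponent is smaller than that of their upper bound by a factor of at least six. Their matrices need not be stochastic. Our bounds concern Markov chains, and their exponents match.

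**Moment Matching.** Jin et al. (2023) use nearly equal moments to prove exponential lower bounds for spectrum estimation from non-adaptive random walks. Their lightly weighted complete graph resembles the reservoir in our proof of Lemma 4.1. For our problem, the linear hidden dynamics in Lemma 4.2 also handle adaptivity. The duality between linear estimators and two-point lower bounds follows Donoho (1994). Conformal changes of variable in Chebyshev methods appear in Hale and Trefethen (2008).

**Sparse Iteration.** Truncated walks were used by Spielman and Teng (2013), and randomized sparse iterations by Lim and Weare (2017). Inequality (9) below is a standard device in hard thresholding (Yuan and Zhang, 2013). Lemma 4.5 is a discrete-time counterpart of the Stroock–Varopoulos inequality (Varopoulos, 1985), and uses the same symmetrization.

## 6 Discussion and Future Work

The exact analysis of SoftTreeMax ranks expansion policies by their mixing rate. Once simulation is charged for, reversibility matters as well. At the same mixing rate, it lowers the worst-case cost from $\exp(\Theta(d))$ to $\exp(\Theta(\sqrt d))$. Uniform expansion is reversible, for example, when the actions are permutations of the states and the action set is closed under inversion.

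Two questions remain. We do not know whether $c_{\rm tab}$ is attained when $L=O(\log k)$. We also do not know the cost for the exponentiated variant of SoftTreeMax, whose gradient is a ratio of expectations.

## Limitations

The results are worst-case and theoretical. The lower bounds use stochastic transitions and large state spaces, so they do not dispute the Atari experiments of Dalal et al. (2025). The upper bounds assume a uniform stationary distribution and a known bound $\lambda$.

We count the calls needed for the contrasts in (2). The action probabilities need only $\ell_1$ accuracy $\epsilon$, which rollouts provide at a cost polynomial in $A$, $d$, $1/\epsilon$ and the range of the logits. That range contains the factor $\gamma^{-d}$, so this separate cost can dominate when $d\gg1/(1-\gamma)$.

# Appendix

## A Proofs

### A.1 Proof of Lemma 4.1 – Hidden support

We may multiply $T$ by a scalar below $1$ and let it tend to $1$ at the end. So assume that all the inequalities on $T$ are strict.

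Take disjoint layers $V_0,\dots,V_k$ with $|V_j|=n_j$. Define $K(x,y)=T_{ij}/(h_ih_j)$ for $x\in V_i$ and $y\in V_j$. In the orthonormal vectors $\mathbf 1_{V_j}/h_j$, the matrix $K$ acts as $T$, and it vanishes on their orthogonal complement. Thus $\|K\|<\lambda$. Its row sums $(Th)_i/h_i$ and column sums $(T^\top h)_j/h_j$ are below $1$.

Add a reservoir of $R$ states, one of which is the root $s$. Spread each row deficit and each column deficit of $K$ uniformly over the reservoir. Fill the reservoir block with the constant that makes the resulting matrix $M$ doubly stochastic. If $T$ is symmetric, so is $M$.

The entries of $M-J-(K\oplus0)$ are $O(R^{-2})$ in the reservoir block and $O(R^{-1})$ in the other $O(R)$ positions. Its Frobenius norm tends to zero, so $\|M-J\|\le\lambda$ for large $R$.

There are two actions. Away from the root, both follow $M$. At the root, let $p_a$ and $p_{a'}$ be $M(s,\cdot)$ conditioned on $V_0$ and on its complement, and set $\pi_b(a|s)=M(s,V_0)$. Elsewhere $\pi_b$ is uniform. Then $P^{\pi_b}=M$, $p_a$ is uniform on $V_0$, and $\|p_{a'}\|\to0$. Since $g=(M^\top-J)^ku$, we have $\|g-g^*\|\to0$, where
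$$
g^*=(K^\top)^kp_a,\qquad g^*(x)=\frac{(T^k)_{0j}}{h_0h_j}\ \text{ on }V_j,\qquad\|g^*\|_1\le1.
$$

Relabel the non-root states uniformly at random. An estimator touches at most $2N$ of them, as queries or answers. Condition on its coins, its transcript, and the true identities of the touched states. The other states are still in uniformly random order, so the conditional mean of $g^*$ is constant on their labels. The conditional squared error in estimating $g^*$ is therefore at least
$$
\sum_{x\text{ untouched}}g^*(x)^2-\frac1{S-2N-1}.
$$
At least half of each layer with $n_j\ge4N$ is untouched. Such a layer contributes at least $(T^k)_{0j}^2/(2n_0)$. Let $R\to\infty$ and apply (3). ∎

### A.2 Proof of Lemma 4.2 – Hidden sign

**A Gaussian chain.** Let $\Gamma$ be the standard Gaussian law of a pair $(X,Z)$, where $X$ has the dimension of $T$ and $Z$ is scalar. Let $\mathcal K$ be the kernel that redraws $Z$ independently and moves $X$ to
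$$
X'=TX+(I-TT^\top)^{1/2}G,
$$
with $G$ a fresh standard Gaussian. It preserves $\Gamma$, and it is self-adjoint if $T$ is symmetric. By the Gaussian maximal correlation theorem (Janson, 1997, Chapter 10), its norm on mean-zero functions in $L^2(\Gamma)$ is $\|T\|$. Define
$$
U=v^\top X,\qquad h=\operatorname{sign}(U)\mathbf 1\{|U|\le1\},\qquad Y=w^\top X+Z,\qquad\phi=\operatorname{sign}Y.
$$

In the stationary chain, given $U$ at time $0$, the variable $Y$ at time $k$ is Gaussian. Its mean is $m_kU$ and its variance is $1+\|w\|^2-m_k^2\in[1,2]$. Let $\varphi$ be the standard normal density. For $|U|\le1$, the conditional mean of $\operatorname{sign}Y$ has the sign of $m_kU$ and modulus at least $\sqrt2\,\varphi(1)|m_kU|$. Hence
$$
2\,|\langle h,\mathcal K^k\phi\rangle|\ge4\sqrt2\,\varphi(1)\big(\varphi(0)-\varphi(1)\big)|m_k|>0.21\,|m_k|. \tag{8}
$$

**An ideal experiment.** Let $\xi\in\{\pm1\}$ be unknown. A learner grows a forest of hidden states and sees $\phi$ at each node. It has three moves:

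1. Choose $e\in\{\pm1\}$ and start a tree at a state with law $(1+\xi eh)\Gamma$.
2. Choose an existing node and draw a child from $\mathcal K$.
3. Choose a sign and start a tree from $\Gamma$ conditioned on $\phi$ having that sign.

It makes at most $N$ moves of the first two types, and at most $N$ of the third.

Move 1 can be realized by drawing from $\Gamma$ and, if $|U|\le1$, replacing $U$ by $\xi e|U|$. Thus $X=X^0+\xi e\rho v$, where $\rho\in[0,1]$ and the law of $(X^0,\rho)$ does not depend on $\xi$. A descendant $j$ generations later has $X=X^0+\xi e\rho T^jv$, where $X^0$ follows the Gaussian recursion.

Reveal $X^0$, $\rho$ and $Y$ at all these nodes, and reveal everything in trees of the third type. This only helps the learner. Given the past and the new $(X^0,\rho)$, the only observation whose law depends on $\xi$ is
$$
Y\sim\mathcal N\big(w^\top X^0+\xi e\rho m_j,\,1\big).
$$
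By the chain rule, the Kullback–Leibler divergence between the two transcript laws is at most $2Nm_*^2$. This also bounds their squared Hellinger distance $\int(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-})^2$.

**Discretization.** Rotate coordinates so that $\phi$ is the sign of the first coordinate. For $t\ge1$, cut every coordinate into $2^t$ intervals of equal Gaussian measure. Let $E_t$ be conditional expectation onto the resulting cells, and put $\mathcal K_t=E_t\mathcal KE_t$ and $h_t=E_th$.

Then $\mathcal K_t$ is a doubly stochastic chain on the cells, with norm at most $\lambda$ on mean-zero functions. It is symmetric if $T$ is. Also, $\phi$ is constant on cells, $h_t\to h$ in $L^2$, and $\mathcal K_t\to\mathcal K$ strongly.

Run the experiment with $(\mathcal K_t,h_t)$. There are finitely many transcripts of moves and signs. The probability of each is a factor in $[0,1]$ determined by the learner, times the probability that a fixed forest displays fixed signs. The latter is computed from the leaves upward, by multiplying $[0,1]$-valued functions and applying the kernel. It therefore converges as $t\to\infty$. So the transcript laws converge in total variation, uniformly over learners.

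**A finite MDP.** Replace each cell by $R$ states. Let $M_0$ move between cells according to $\mathcal K_t$ and pick a uniform state in the new cell. Add a root $s$, giving $S$ states in all, and set $\phi(s)=h_t(s)=0$. Let $M$ equal $1/S$ on the row and column of $s$, and $(1-1/S)M_0$ elsewhere. Then
$$
M-J=(1-1/S)(M_0-J_0)\oplus0,
$$
where $J_0$ is the averaging matrix on non-root states. Hence $\|M-J\|\le\lambda$.

The actions are $e=\pm1$, and $\pi_b$ is uniform. Away from the root, both actions follow $M$. At the root,
$$
P(x|s,e)=\big(1+\xi e\,h_t(x)\big)/S.
$$
Take $W_\theta=\theta\phi$. The instance is regular, because $P^{\pi_b}=M$, $\|p_e\|^2\le2/S$ and $\|\Phi\|^2\le S$. Its contrast is $\xi g_0$, where
$$
g_0=2(1-1/S)^{k+1}\langle h_t,\mathcal K_t^k\phi\rangle.
$$
By (8), $|g_0|\ge|m_k|/5$ for large $t$ and $R$.

For each $\xi$, the prior permutes the labels uniformly within $\{\phi=1\}$ and within $\{\phi=-1\}$. This preserves all data known to the estimator. A call at the root is move 1. A call at a touched state is move 2. A call at an untouched state is move 3 followed by move 2.

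The forest learner can therefore simulate the estimator, by giving each new node from moves 1 and 2 a uniformly random unused label of its sign. The simulation can be coupled to the MDP until a fresh draw hits the root or a touched state. This has probability $O(N^2/R)$. For large $t$ and $R$, the squared Hellinger distance between the two output laws is thus at most $3Nm_*^2$.

Now factor $d\mathbb P_+-d\mathbb P_-$ as $(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-})(\sqrt{d\mathbb P_+}+\sqrt{d\mathbb P_-})$. Cauchy–Schwarz gives (5).

If $|m_k|\ge15\epsilon\lambda^k$, an accurate estimator has root mean squared error at most $|g_0|/3$. The left side of (5) is then at least $(4g_0/3)^2$, and the right side is at most $12Nm_*^2(4g_0/3)^2$. This gives the last claim. ∎

*Remark.* The same instances hide the policy gradient itself. Start at $s$, and give a positive reward only to the pair $(s,+1)$. Every transition returns to $s$ with probability $1/S$, and the score vanishes away from $s$. At $\theta=0$, the policy gradient is therefore a known positive multiple of $g$.

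### A.3 Proof of Theorem 4.3 – Plain rollouts are nearly optimal

A pair of independent rollouts uses $2d$ calls and gives an unbiased estimate with variance at most $2$. Averaging $\lceil2\epsilon^{-2}\lambda^{-2k}\rceil$ pairs proves the upper bound.

For the tabular lower bound, put $X=\epsilon^{-2}\lambda^{-2k}/4$, $n_k=\lfloor X\rfloor$ and $n_j=\lfloor\lambda^2n_{j+1}\rfloor$. Then $n_0>\lambda^{2k}X-1/(1-\lambda^2)\ge0$, so all $n_j$ are positive.

Let $T_{j,j+1}=h_j/h_{j+1}\le\lambda$, with all other entries zero. The hypotheses of Lemma 4.1 hold, and
$$
(T^k)_{0k}^2=n_0/n_k\ge4n_0\epsilon^2\lambda^{2k}.
$$
The lemma forces $4N_{\rm tab}\ge n_k+1>X$.

For one parameter, let $T$ be $\lambda$ times the cyclic shift of the basis vectors $e_0,\dots,e_k$. Take $v=e_0$ and $w=15\epsilon e_k$. Then $m_*=m_k=15\epsilon\lambda^k$, and Lemma 4.2 applies. ∎

### A.4 Proof of Theorem 4.4 – Bias is necessary

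Choose distinct points $x_0,\dots,x_k\in(0,\lambda]$ with sum at most $1$. For small $c>0$, consider the divided-difference measure
$$
\nu=c\sum_i\frac{\delta_{x_i}}{\prod_{l\ne i}(x_i-x_l)}.
$$
It has $|\nu|\le1$, and its moments vanish for $j<k$. For $j\ge k$, the moment $m_j$ is $c$ times the sum of all monomials of degree $j-k$ in the $x_i$. That sum is at most $(\sum_ix_i)^{j-k}\le1$. Thus $m_*=m_k=c$.

Apply Lemma 4.2 through (6). Let $V$ be the largest variance over the finitely many instances in the two priors. Unbiasedness and (5) give $4g_0^2\le12Nc^2(g_0^2+V)$. For small $c$, this and $|g_0|\ge c/5$ yield
$$
V\ge\frac1{75N}-\frac{c^2}{25}\ge\frac1{100N}.\qquad∎
$$

### A.5 Proof of Lemma 4.5 – Growth in $\ell_q$

As a function of $\cosh t$, the quantity $\cosh\eta t$ has derivative $\eta\sinh(\eta t)/\sinh t$. This decreases for $t>0$, so the function is concave. Its tangent at $t=\alpha$ gives
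$$
\cosh\eta t\le A_0+A_1\cosh t,\qquad A_1=\frac{\eta\sinh\eta\alpha}{\sinh\alpha},\quad A_0=\cosh\eta\alpha-A_1\cosh\alpha.
$$
Here $A_0\ge0$, because $\eta\tanh\eta\alpha\le\tanh\alpha$.

Let $x$ be a positive vector and let $f=x^{q/2}$ entrywise. Then $x=f^{1+\eta}$ and $x^{q-1}=f^{1-\eta}$. By symmetry of $K$,
$$
\begin{aligned}
\langle x^{q-1},Kx\rangle&=\sum_{i,l}K_{il}f_if_l\cosh\big(\eta\log(f_l/f_i)\big)\\
&\le A_0\,f^\top Kf+A_1\sum_{i,l}K_{il}\frac{f_i^2+f_l^2}2\\
&\le(A_0c\lambda+A_1)\|f\|^2\le\rho\,\|x\|_q^q,
\end{aligned}
$$
where $\rho=c\lambda\cosh\eta\alpha$. The last step uses $\lambda\cosh\alpha=1$ and $c\ge1$.

Differentiating $\|e^{tK}x\|_q^q$ now gives $\|e^{tK}x\|_q\le e^{\rho t}\|x\|_q$. Entrywise, $t^jK^jx/j!\le e^{tK}x$. Taking $t=j/\rho$ and using $j!\le e\sqrt j\,(j/e)^j$ proves the bound for positive $x$. The general case follows from continuity and $|K^jx|\le K^j|x|$. ∎

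### A.6 Proof of Lemma 4.6 – Error of beam pruning

Assume first that $S>2Bk^2/\lambda^2$. Every $2B$-sparse vector $v$ then satisfies
$$
\|Mv\|\le\big(\lambda+\sqrt{2B/S}\big)\|v\|\le\bar\lambda\|v\|,\qquad\bar\lambda=(1+1/k)\lambda.
$$

**A sparse reference sequence.** Define $z_0=H_wu$ and $z_{j+1}=H_w(Mz_j)$. Let $K$ be the restriction of $M$ to the union of the supports of $z_0,\dots,z_k$. This set has at most $(k+1)w\le2B$ states, so $\|K\|\le\bar\lambda$. Also, $|z_j|\le K^j|z_0|$ entrywise, and $\|z_0\|_q\le2$. Lemma 4.5 gives
$$
\|z_j\|_q\le2e^2\sqrt k\,\lambda^j(\cosh\eta\alpha)^k\qquad(0\le j\le k).
$$

Each entry of a vector $y$ discarded by $H_w$ has modulus at most $w^{-1/q}\|y\|_q$. Hence $\|y-H_wy\|\le w^{-\eta/2}\|y\|_q$. Since $M$ is a contraction in $\ell_q$, the residuals $e_0=u-z_0$ and $e_{j+1}=Mz_j-z_{j+1}$ satisfy
$$
\|e_j\|\le\delta\lambda^j,\qquad\delta=2e^2\sqrt k\,\lambda^{-1}w^{-\eta/2}(\cosh\eta\alpha)^k.
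$$
Hölder's inequality gives $\|Jz_k\|\le w^{-\eta/2}\|z_k\|_q\le\delta\lambda^k$. Telescoping and using $Jg=0$, we get
$$
g-z_k=\sum_{j=0}^k(I-J)M^{k-j}e_j-Jz_k.
$$
Therefore $\|g-z_k\|\le(k+2)\delta\lambda^k$.

**Stability of pruning.** For every $y$ and every $w$-sparse $z$,
$$
\|H_By-z\|\le(1+1/k)\|y-z\|. \tag{9}
$$
To see this, let $\mathcal I$ be the set of kept coordinates and let $D=\operatorname{supp}(z)\setminus\mathcal I$. Then $H_By-z=(y-z)_{\mathcal I\cup D}-y_D$. The set $D$ has at most $w$ coordinates. The set $\mathcal I\setminus\operatorname{supp}(z)$ has at least $k^2w$, and on each of them $|y|$ is at least as large as anywhere on $D$. So $\|y_D\|\le\|y-z\|/k$, which proves (9).

**Sampling.** Given $v_j$, the noise $y_{j+1}-Mv_j$ has mean zero and second moment at most $\|v_j\|^2/n$. Since $\|v_0\|^2\le2$ and $n\ge k/\lambda^2$,
$$
\mathbb E\|v_j\|^2\le2(\bar\lambda^2+1/n)^j\le2e^3\lambda^{2j}\le49\lambda^{2j}.
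$$
Put $\Delta_j=\lambda^{-j}(\mathbb E\|v_j-z_j\|^2)^{1/2}$ and $\delta'=\delta+7/(\lambda\sqrt n)$. We have
$$
y_{j+1}-z_{j+1}=M(v_j-z_j)+e_{j+1}+(y_{j+1}-Mv_j),
$$
and $v_j-z_j$ is $2B$-sparse. By (9),
$$
\Delta_0\le2\delta',\qquad\Delta_{j+1}\le(1+1/k)^2\Delta_j+2\delta'.
$$
Hence $\Delta_k\le2e^2(k+1)\delta'$. Adding the bound on $\|g-z_k\|$ proves the claim.

If $S\le2Bk^2/\lambda^2$, nothing is pruned and every $v_j$ is orthogonal to $\mathbf 1$. On such vectors $M$ contracts by $\lambda$. The sampling argument then applies with $z_j=M^ju$ and $\delta=0$. ∎

### A.7 Proof of Theorem 4.7 – Beam pruning is optimal

**Upper bound.** With $C$ from Lemma 4.6, let $L'=\log(2Ck^{3/2}/(\lambda\epsilon))=L+O(\log k)$. Choose
$$
w=\big\lceil e^{2\alpha\sqrt{2kL'}}\big\rceil,\qquad n=\lceil e^{2L'}\rceil,\qquad\eta=\frac{\sqrt{2L'/k}}{\alpha}.
$$
Eventually $\eta<1$. We have $w^{-\eta/2}\le e^{-2L'}$ and $(\cosh\eta\alpha)^k\le e^{k\eta^2\alpha^2/2}=e^{L'}$. Lemma 4.6 now gives (3). The logarithm of the number of calls is $2\alpha\sqrt{2kL'}+O(L')$. When $L/\log k\to\infty$, we have $L'\sim L$, and the claim follows.

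**Lower bound.** Fix $\zeta\in(0,1/2)$ and put $\rho=k^{-1/2}$. Let $X_t$ be a walk on the nonnegative integers, started at $0$. From $0$ it moves to $1$ with probability $\rho$ and otherwise stays. Elsewhere it makes unbiased $\pm1$ steps.

Let $T$ be the symmetric matrix on $\{0,\dots,k\}$ whose nonzero entries on and above the diagonal are
$$
T_{00}=\lambda(1-\rho),\qquad T_{01}=\lambda\sqrt{\rho/2},\qquad T_{j,j+1}=\lambda/2\quad(j\ge1).
$$
The matrix $T/\lambda$ is diagonally similar to the kernel of the walk restricted to $\{0,\dots,k\}$. Consequently $\|T\|\le\lambda$, and
$$
(T^k)_{0j}=\lambda^k(2\rho)^{-1/2}\Pr(X_k=j)\qquad(j\ge1).
$$

Let $\alpha'=(1-\zeta)\alpha$. Fix an integer $n_0$ with $\sqrt{1+1/n_0}\,\lambda\cosh\alpha'\le1$, and set $n_j=\lceil n_0e^{2\alpha'j}\rceil$. For $k\ge4$, this ensures $(Th)_j\le h_j$ for $j\ge1$. The inequality at $j=0$ holds for large $k$, because $\lambda<1$ and $\rho\to0$.

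Put $b=\lfloor(1-\zeta)\sqrt{2kL}\rfloor$ and $x=\lfloor\zeta\sqrt k/4\rfloor$. The expected time for the walk to reach $x$ is $x/\rho+x(x-1)\le\zeta k/2$. So it reaches $x$ by time $\zeta k$ with probability at least $1/2$.

Suppose that $m\in[(1-\zeta)k,k]$ steps remain, and let $\Sigma_t$ be a simple random walk from $0$. By reflection, the probability of ending at or above $b$ without returning to $0$ is $\Pr(b-x\le\Sigma_m<b+x)$. This interval contains $x$ points of the right parity. By Stirling's formula, each has probability at least
$$
\Omega(k^{-1/2})\exp\Big(-\frac{(b+x)^2}{2m}-O\big(L^2/k\big)\Big).
$$
Hence $\Pr(X_k\ge b)\ge e^{-(1-\zeta)L-o(L)}$.

The walk $X_t$ is a delayed copy of $|\Sigma_t|$. The maximal Hoeffding inequality gives $\Pr(X_k>3b)\le2e^{-9b^2/(2k)}$, which is negligible in comparison. By Cauchy–Schwarz,
$$
\sum_{j=b}^{3b}(T^k)_{0j}^2\ge\frac{\lambda^{2k}\sqrt k}{2(2b+1)}\Pr(b\le X_k\le3b)^2\ge\lambda^{2k}e^{-2(1-\zeta)L-o(L)}.
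$$
This eventually exceeds $2n_0\epsilon^2\lambda^{2k}$. Lemma 4.1 then forces $4N_{\rm tab}^{\rm rev}>n_b\ge e^{2\alpha'b}$. Since $\zeta$ is arbitrary, the claim follows. ∎

### A.8 Proof of Theorem 4.8 – Extrapolation is optimal

Let $\kappa=\lambda^2$ and $\kappa'=\sqrt{1-\lambda^4}$. Let $\mathsf K$ and $\mathsf K'$ be the complete elliptic integrals of the first kind with these moduli. Using Jacobi's function $\operatorname{cd}=\operatorname{cn}/\operatorname{dn}$, define
$$
F(t)=\operatorname{cd}\Big(\frac{2\mathsf Kt}\pi,\kappa\Big),\qquad\tau=\frac{\pi\mathsf K'}{4\mathsf K},\qquad\sigma=\frac{2\kappa'\mathsf K}\pi.
$$
By (1), $2\sigma\tau=\kappa'\mathsf K'=c_{\rm net}$.

We use Schwarz's classical map (Nehari, 1952, Chapter VI). The function $\chi$ defined by $\chi(\cos t)=\lambda F(t)$ maps the ellipse $\{\cos t:|\operatorname{Im}t|<\tau\}$ conformally onto the unit disk, and maps $[-1,1]$ onto $[-\lambda,\lambda]$. By standard properties of $\operatorname{cd}$, the function $F$ is even, $F(t+\pi)=-F(t)$, $|F|<1$ on $(0,\pi)$, and $F(t)=1-\sigma^2t^2/2+O(t^4)$.

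Let $f_j=\frac1{2\pi}\int_{-\pi}^\pi F(t)^ke^{ijt}dt$. These coefficients are real, even in $j$, and bounded by $1$ in modulus. They vanish unless $j\equiv k\pmod2$.

**Lemma A.1 (Gaussian profile).** *There are $y_0,c,C>0$, depending only on $\lambda$, such that for large $k$ and $j\equiv k\pmod 2$,*
$$
|f_j|\le Ck^{-1/2}\exp\big(-jy+k\sigma^2y^2/2+Cky^4\big)\qquad(j\ge0,\ 0\le y\le y_0), \tag{10}
$$
$$
f_j\ge ck^{-1/2}\exp\big(-j^2/(2\sigma^2k)-Cj^4/k^3\big)\qquad(0\le j\le ck). \tag{11}
$$

*Proof.* Near zero, let $\Lambda(y)=\log F(iy)=\sigma^2y^2/2+O(y^4)$. The integrand defining $f_j$ has period $\pi$. Shifting the contour gives
$$
f_j=\frac{e^{k\Lambda(y)-jy}}\pi\int_{-\pi/2}^{\pi/2}\Big(\frac{F(t+iy)}{F(iy)}\Big)^ke^{ijt}\,dt.
$$
For small $t$ and $y$, the logarithm of the ratio is $-i\Lambda'(y)t-\Lambda''(y)t^2/2+O(t^3)$. For $t$ away from zero and small $y$, the ratio has modulus bounded below $1$, by continuity. Thus its modulus is at most $e^{-c't^2}$ on the whole interval, for some $c'>0$ and all $y\le y_0$. This proves (10).

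For (11), choose $y$ with $k\Lambda'(y)=j$, so that $y=O(j/k)$. The linear terms cancel. Substituting $t=x/\sqrt k$ and using dominated convergence, the integral is $(1+o(1))\sqrt{2\pi/(k\Lambda''(y))}$, uniformly in $y$. Finally,
$$
k\Lambda(y)-jy\ge k\sigma^2y^2/2-jy-O(ky^4)\ge-\frac{j^2}{2\sigma^2k}-O(j^4/k^3).\qquad∎
$$

Now fix $\zeta\in(0,1)$.

**Upper bound.** Let $n=\lceil(1+\zeta)\sigma\sqrt{2kL}\rceil$. Summing (10) with $y=n/(\sigma^2k)$ gives, eventually,
$$
\sum_{|j|>n}|f_j|\le\frac{2C}{y\sqrt k}\exp\Big(-\frac{n^2}{2\sigma^2k}+O(L^2/k)\Big)\le\frac\epsilon{16}.
$$
With $\mathsf T_j$ the Chebyshev polynomials, define
$$
G(z)=\sum_{|j|\le n}f_j\,\mathsf T_{|j|}\big(\chi^{-1}(z)\big).
$$
At $z=\lambda F(t)$, this equals $\sum_{|j|\le n}f_j\cos jt$. So $G$ is within $\epsilon/16$ of $(z/\lambda)^k$ on $[-\lambda,\lambda]$. It is also holomorphic on the unit disk, where it is bounded by $D=(2n+1)e^{n\tau}$. Its Taylor coefficients $c_i$ are real, and Cauchy's estimate gives $|c_i|\le D$.

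Choose $m=O(n+L)=O(\sqrt{kL})$ such that $D\lambda^{m+1}/(1-\lambda)\le\epsilon/16$. Then
$$
\Big|\sum_{i=0}^mc_iz^i-(z/\lambda)^k\Big|\le\epsilon/8\qquad\text{on }[-\lambda,\lambda].
$$
Since $M$ is symmetric and $u\perp\mathbf 1$, the bias of (4) is at most $(\epsilon/8)\lambda^k\|u\|\|\Phi\|\le\epsilon\lambda^k/2$.

Each copy of (4) has norm at most $2(m+1)D\lambda^k$. Averaging $\lceil16(m+1)^2D^2/\epsilon^2\rceil$ copies therefore gives (3). Each copy uses $2(m+1)$ calls, so
$$
\log N_{\rm net}^{\rm rev}\le2n\tau+O(L+\log k)=\big((1+\zeta)c_{\rm net}+o(1)\big)\sqrt{2kL}.
$$

**Lower bound.** Now let $n=\lfloor(1-\zeta)\sigma\sqrt{2kL}\rfloor$ and $l=\lceil\sqrt k\rceil$, and define
$$
\psi(t)=\sum_{|i|<l}\Big(1-\frac{|i|}l\Big)\cos\big((n+l+i)t\big).
$$
This is $\cos((n+l)t)$ times the Fejér kernel, so $\frac1{2\pi}\int_{-\pi}^{\pi}|\psi|\le1$. Let $\nu$ be the image of $\psi(t)\,dt/(2\pi)$ under $t\mapsto\lambda F(t)$. It is a signed measure on $[-\lambda,\lambda]$ with $|\nu|\le1$. Denote its moments by $m_j$.

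For every $j\ge0$, the function $(\lambda F)^j$ is bounded by $1$ on the strip $|\operatorname{Im}t|<\tau$. Its Fourier coefficient at frequency $i\ge0$ is thus at most $e^{-i\tau}$ in modulus. All frequencies in the sum defining $\psi$ exceed $n$, so
$$
\sup_j|m_j|\le\sum_{i>n}e^{-i\tau}\le e^{-n\tau}/\tau.
$$
On the other hand, by (11), every term in the following sum is nonnegative, and order $\sqrt k$ of them have weight at least $1/2$ and the right parity. Hence, eventually,
$$
m_k=\lambda^k\sum_{|i|<l}\Big(1-\frac{|i|}l\Big)f_{n+l+i}\ge\lambda^ke^{-(1-\zeta)^2L-o(L)}\ge16\epsilon\lambda^k.
$$

The monomials are uniformly Lipschitz on $[-\lambda,\lambda]$. Rounding $\nu$ to a fine grid thus gives a finitely supported measure with $|\nu|\le1$, $m_k\ge15\epsilon\lambda^k$ and $m_*\le2e^{-n\tau}/\tau$. Lemma 4.2, applied through (6), gives $N_{\rm net}^{\rm rev}\ge\tau^2e^{2n\tau}/48$. That is,
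$$
\log N_{\rm net}^{\rm rev}\ge\big((1-\zeta)c_{\rm net}-o(1)\big)\sqrt{2kL}.
$$
Since $\zeta$ is arbitrary, the two bounds prove the theorem. ∎
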